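# Split inclusions for differences of maximal monotone operators: logarithmic complexity in fixed dimension for random right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonmonotone inclusion $y\in Ax+L^*(B_1-B_2)Lx$. Here $A$ is a maximal monotone operator on $\mathbb R^n$ with bounded domain, and $B_1,B_2$ are everywhere defined maximal monotone operators on a Hilbert space. All three may be set-valued. We give an algorithm that uses their resolvents separately and needs only bounds on the size of the data. If $y$ is bounded and has a bounded density, then, with any prescribed probability less than one, the algorithm certifies a point within distance $\tau$ of an exact solution after $O(\log(1/\tau))$ evaluations. The constant depends on $n$, the bounds and the probability, but on no Lipschitz constant, error bound or generalized monotonicity property. The order in $\tau$ is optimal up to a factor $\log\log(1/\tau)$. We give applications to split null point problems and to global minimization of differences of convex functions.

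**Keywords:** Split null point problem, difference of maximal monotone operators, resolvent, smoothed complexity, topological degree.

**2020 MSC:** 47H05, 47J25, 65Y20, 90C26.

## 1. Introduction

Many problems of optimization and equilibrium theory ask for a zero of a maximal monotone operator that is known through its resolvent. In a split problem, two such conditions are linked by a linear operator $L$. Byrne, Censor, Gibali and Reich [6] treated one operator in each space, and Moudafi [17] treated sums:
$$0\in(A_1+B_1)x,\qquad 0\in(A_2+B_2)Lx. \tag{1.1}$$
Suwannaprapa and Petrot [21] solved (1.1) by a strongly convergent method whose stepsizes do not involve $\|L\|$. They closed by proposing that the sums be replaced by differences. With right-hand sides included, this gives
$$y\in(A_1-B_1)x,\qquad v\in(A_2-B_2)Lx. \tag{1.2}$$
We approach (1.2) through the problem
$$\text{find }x\in\mathbb R^n\text{ such that }\quad y\in Ax+L^*(B_1-B_2)Lx, \tag{1.3}$$
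whose solution set is denoted by $\Gamma(y)$. By taking products, (1.3) includes all finite signed sums $A+\sum_i\pm L_i^*D_iL_i$ of maximal monotone operators.

Moudafi [16] studied differences of monotone operators by regularization. Recent splitting methods for nonmonotone inclusions rely on a substitute for monotonicity, such as semimonotonicity [3] or monotonicity of pairs [14]. Without such a hypothesis the problem is hard even in fixed dimension. Indeed, let $f$ be an $\ell$-Lipschitz self-map of a cube $X$, and let $N_X$ and $P_X$ be the normal cone and the projection. The fixed point problem for $f$ is (1.3) with
$$A=N_X,\quad L=I,\quad B_1=(1+\ell)I-fP_X,\quad B_2=\ell I,\quad y=0.$$
For $n\ge2$, a deterministic method needs on the order of $\tau^{-(n-1)}$ values of $f$ in the worst case, merely to reach residual $\tau$ [7, 10].

In this paper we show that such difficulty is confined to few right-hand sides, in the spirit of smoothed analysis [20]. Suppose that $A$ has bounded domain, that $B_1,B_2$ are everywhere defined, and that the data are scaled as in Section 3. Let the density of $y$ be at most $\kappa$ times the uniform density on the unit ball. Then, with probability at least $1-\eta$, our algorithm certifies a point within distance $\tau$ of $\Gamma(y)$ after at most
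$$C_n\,\frac\kappa\eta\,\log\frac{2\kappa}{\eta\tau} \tag{1.4}$$
resolvent evaluations. It also encloses all solutions in balls of radius $\tau$ whose expected number is at most $C_n\kappa$. To our knowledge, no logarithmic bound was known for general differences of monotone operators.

For a Lipschitz equation, such a result follows from subdivision into cubes, with a factor equal to the $n$th power of the Lipschitz constant. This argument is unavailable here. The Lipschitz constants of the Yosida approximations may diverge. The exact Lipschitz reformulation $J^A_1(z+y)=J_1^Bz$ of $y\in Ax-Bx$ may have a solution set with interior for an open set of $y$, as happens for $B=\partial|\cdot|$ and $A=B+N_{[-1,1]}$.

We therefore use cells whose shapes are learned from the operators. On each cell, both monotone parts are close to skew affine maps. The main estimate, Proposition 3.6, shows that on average only boundedly many cells survive at each scale.

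Several ingredients come from earlier work. Our cells are analogues of the Macbeath regions used by Ewald, Larman and Rogers [8]. Fu, Pokorný and Rataj [9] used that covering method to bound the Minkowski content of subdifferential graphs of differences of convex functions; theirs is the closest geometric result. Hierarchies of Macbeath regions were used for convex membership queries in [1, 4], and bisection guided by degree is classical [11]. We also use Krauss's saddle representation [13], the logarithmic Laplace transform in the manner of [12], and polynomial interpolation of determinants as in [18].

## 2. Preliminaries

We write $|\cdot|$ for Hilbert norms, $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^n$, and $\Diamond$ for the closed $\ell^1$ unit ball. The letter $C$ denotes positive constants that depend only on $n$, unless stated otherwise. A *monotone map* is a single-valued, possibly discontinuous, monotone operator defined on all of $\mathbb R^n$. Such a map is locally bounded.

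For a maximal monotone operator $D$ and $\lambda>0$, put $J_\lambda^D=(I+\lambda D)^{-1}$ and $D_\lambda=(I-J^D_\lambda)/\lambda$. The following facts are in [5]. The map $D_\lambda$ is $\lambda$-inverse strongly monotone, $D_\lambda x$ is continuous in $(\lambda,x)$, and $|D_\lambda x|\le|d|$ for all $d\in Dx$. The graph of $D$ is sequentially closed in the strong–weak topology.

Let $D_0x$ denote any element of $Dx$. If $d=D_\lambda x$, then $d\in D(x-\lambda d)$. Hence, for $d'=D_\mu x'$ and $\lambda,\mu\ge0$,
$$\langle d-d',x-x'\rangle\ge\langle d-d',\lambda d-\mu d'\rangle\ge-\tfrac14\big(\lambda|d'|^2+\mu|d|^2\big). \tag{2.1}$$
The middle term equals $\lambda|d-d'|^2+(\lambda-\mu)\langle d-d',d'\rangle$. So, for $\lambda>0$,
$$\langle d-d',x-x'\rangle\ge-\frac{(\lambda-\mu)^2}{4\lambda}|d'|^2 . \tag{2.2}$$
The same identity with $x=x'$ and $\mu=2\lambda$ gives $|D_\lambda x|\le2|D_{2\lambda}x|$.

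We use the standard properties of the Brouwer degree and the following known results.

**Lemma 2.1.**

1. *(Debrunner–Flor; see [5, Chapter 21].) A monotone operator on $\mathbb R^n$ with values in $M\mathbb B$ has an everywhere defined monotone extension with values in $M\mathbb B$.*
2. *([15]; see also [2].) A monotone map is differentiable almost everywhere.*
3. *([19].) If $\Phi(x,z)$ is jointly convex, then $x\mapsto\log\int e^{-\Phi(x,z)}dz$ is concave.*

The next two lemmas are also known, from [2] and [13] respectively. We include their short proofs.

**Lemma 2.2.** *Let $f$ be a monotone map with $|f|\le M$ on an open set $U\subset3\mathbb B$. Then*
$$0\le\int_U\det Df\le\operatorname{vol}(M\mathbb B),\qquad \int_U\|Df\|\le C(n,M).$$

*Proof.* A monotone matrix has nonnegative determinant. Apply the area formula to the injective map $f+tI$ and let $t\downarrow0$ to obtain the first bound. Next choose finitely many monotone matrices $W$ at which the values of a polynomial of degree at most $n$ determine its coefficients. The entries of $Df$ are, up to sign, coefficients of $W\mapsto\det(Df+W)$. The first bound, applied to the maps $f+W$, now gives the second. ∎

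**Lemma 2.3.** *For a monotone map $f$ there is a function $h(x,w)=-h(w,x)$, concave in $x$ and convex in $w$, such that*
$$\langle f(x),w-x\rangle\le h(x,w)\le\langle f(w),w-x\rangle .$$

*Proof.* Let $h_0(x,w)$ be the infimum of $\sum t_i\langle f(w_i),w_i-x\rangle$ over all convex combinations $w=\sum t_iw_i$. This function is concave in $x$, convex in $w$, and satisfies both inequalities. Put $h(x,w)=\frac12(h_0(x,w)-h_0(w,x))$. ∎

The last lemma controls a monotone map on a whole region from $2n+1$ of its values.

**Lemma 2.4.** *Let $f$ be a monotone map with $f(0)=0$ and $\langle f(v),v\rangle\le1$ for all $v\in\mathcal V=\{\pm e_1,\dots,\pm e_n\}$. Let $K$ be the skew part of the matrix $W$ with columns $f(e_i)$. Suppose that $\xi\in\frac12\Diamond$, $\gamma\ge0$, and*
$$\langle p-f(v),\xi-v\rangle\ge-\gamma\qquad\text{for all }v\in\mathcal V .$$
*Then $|p-K\xi|_\infty\le27+2\gamma$. In particular, $|f(\xi)-K\xi|_\infty\le27$.*

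*Proof.* For $u,v\in\mathcal V$, monotonicity gives $\beta(u,v):=\langle u,f(v)\rangle+\langle v,f(u)\rangle\le2$. The four numbers $\beta(\pm u,\pm v)$ sum to zero, so $|\beta|\le6$. Thus the entries of $W+W^\top$ and of $f(v)+W^\top v$ have modulus at most $6$. It follows that $|f(v)-Kv|_\infty\le9$.

Choose $v\in\mathcal V$ with $\langle p-K\xi,v\rangle=|p-K\xi|_\infty$. Since $K$ is skew,
$$\tfrac12|p-K\xi|_\infty\le\langle p-K\xi,v-\xi\rangle\le\gamma+\langle f(v)-Kv,v-\xi\rangle\le\gamma+\tfrac{27}2 .\qquad∎$$

## 3. Main results

Let $H$ be a real Hilbert space. We work under the following assumptions.

- **(A1)** $A$ is maximal monotone on $\mathbb R^n$, and $\operatorname{dom}A\subset\mathbb B$.
- **(A2)** $L:\mathbb R^n\to H$ is linear, and $\|L\|\le1$.
- **(A3)** $B_1,B_2$ are maximal monotone with domain $H$, and their values on $L(3\mathbb B)$ have norm at most $1$.
- **(A4)** $y\in\mathbb B$.

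The numerical bounds are normalizations. Suppose that $\operatorname{dom}A\subset\rho\mathbb B$ and $L\neq0$. The number $\ell=(\sum|Le_i|^2)^{1/2}\ge\|L\|$ costs $n$ applications of $L$. Let $R$ bound $|y|$ and all $\ell|b|$ with $b\in B_jLx$, $|x|\le3\rho$. Such an $R$ exists by local boundedness and compactness. Then the data
$$R^{-1}A(\rho\,\cdot),\qquad L/\ell,\qquad \ell R^{-1}B_j(\rho\ell\,\cdot),\qquad y/R$$
satisfy (A1)–(A4). So only $\rho$ and $R$ must be known.

A *call* evaluates each resolvent once, with parameters of our choice, and applies $L$ and $L^*$ a bounded number of times. For $0<\varepsilon\le1$, one call evaluates the monotone maps
$$P^+=A_\varepsilon+L^*B_{1,\varepsilon}L,\qquad P^-=L^*B_{2,\varepsilon}L \tag{3.1}$$
at a point. Either Yosida approximation $B_{j,\varepsilon}$ in (3.1) may be replaced by a fixed selection of $B_j$. All results of this section also hold for such *forward calls*.

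The following definitions apply to any two monotone maps $P^\pm$ and any $\varepsilon\in(0,1]$. Put
$$F=P^+-P^-,\qquad S=I+P^++P^-,\qquad \theta=\tfrac1{54},\qquad\delta=\tfrac\theta{8n},\qquad\Lambda=2(4/\theta)^n,$$
$$\mathcal A(x)=\{u:\ \langle S(x\pm u)-S(x),\pm u\rangle\le\varepsilon\text{ for both signs}\}.$$
The set $\mathcal A(x)$ is a symmetric, star-shaped neighbourhood of $0$ contained in $\sqrt\varepsilon\,\mathbb B$.

A *cell* is a pair $(c,T)$, where $T$ is an invertible matrix with columns in $\mathcal A(c)$ and $\mathcal A(c)\subset T[-\Lambda,\Lambda]^n$. Its *core* is the open set $c+\delta T\operatorname{int}\Diamond$. A sequence of cells is *separated* if no centre lies in the core of an earlier cell.

Whenever the columns of $T$ lie in $\mathcal A(c)$, Lemma 2.4 applies to
$$f_{c,T}(\xi)=\varepsilon^{-1}T^\top\big(f(c+T\xi)-f(c)\big),\qquad f\in\{S,P^+,P^-\}.$$
Let $K^\pm$ be the resulting skew matrices for $P^\pm$, and let $K=K^+-K^-$. A cell is *live* if $y$ belongs to the polytope
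$$Y(c,T)=F(c)+\varepsilon T^{-\top}\big(\delta K\Diamond+[-66,66]^n\big),$$
and *dead* otherwise. By Lemma 2.4, the closed core of a live cell contains a point $x$ with
$$|T^\top(y-F(x))|_\infty\le120\,\varepsilon . \tag{3.2}$$

Put $M_0=600n\Lambda+4$, and fix $\varepsilon_0=\varepsilon_0(n)>0$ with $M_0\varepsilon_0+\sqrt{\varepsilon_0}<\frac12$.

**Algorithm 3.1.** Put $x_{-1}=0$. At level $k=0,1,\dots$, use the maps (3.1) with $\varepsilon=\varepsilon_k=2^{-k}\varepsilon_0$.

*Step 1.* Let $X_0=2\mathbb B$. For $k\ge1$, let $X_k$ be the union of the closed cores of the live cells of level $k-1$. Start with no cells of level $k$. While some point $c$, belonging to $X_k$ or to the closed core of a live cell of level $k$, lies in no core of level $k$, construct a cell centred at $c$. Let $N_k$ be the final number of live cells of level $k$.

*Step 2.* Call the connected components of the union of the live cores *clusters*. For each cluster $U$, compute $d(U)=\deg(\Psi,U,0)$, where
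$$\Psi(x)=\sum_{(c,T)\text{ dead, of level }k}\big(\delta-|T^{-1}(x-c)|_1\big)_+\big(P_{Y(c,T)}y-y\big).$$

*Step 3.* Among the live centres in clusters with $d(U)\ne0$, let $x_k$ be one nearest to $x_{k-1}$. Return $x_k$ and the error bound $r_k=2^{-k/2}N_k$.

**Remark 3.2.** Cells are constructed as in Lemmas 3.3 and 3.4. All other operations concern known polyhedra and piecewise affine maps, and use no calls. The free choices may be made by any measurable rule.

We call an invertible matrix $T_0$ a *$Q$-frame at $x$* if $Q^{-1}T_0\mathbb B\subset\mathcal A(x)\subset QT_0\mathbb B$.

**Lemma 3.3.** *For any monotone maps $P^\pm$, the following hold.*

1. *If $T$ has columns in $\mathcal A(c)$ and $x\in c+\frac14T\Diamond$, then $\theta T\Diamond\subset\mathcal A(x)$.*
2. *The matrix of a cell is a $C$-frame at every point of its closed core.*
3. *From a $Q$-frame at $c$, a cell centred at $c$ can be constructed with $C(n,Q)$ evaluations of $P^\pm$.*
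4. *Fix a point $z$ and a matrix $T_0$. In a separated sequence, at most $C(n,Q)$ cells have in their closed core a point of $z+2T_0\mathbb B$ at which $T_0$ is a $Q$-frame.*

*Proof.* Let $\Delta(x)$ be the supremum of $|\det T|$ over matrices with columns in $\mathcal A(x)$. For such a matrix, Cramer's rule gives
$$|\det T|\ge\Delta(x)/a\quad\Longrightarrow\quad\mathcal A(x)\subset T[-a,a]^n. \tag{3.3}$$
Let $T_x$ be such a matrix with $a=2$. In particular, every point is the centre of a cell.

(1) For $\xi\in\frac14\Diamond$ and $\zeta\in\theta\Diamond$, Lemma 2.4 gives $\langle S_{c,T}(\xi+\zeta)-S_{c,T}(\xi),\zeta\rangle\le54\theta=1$.

(2) Let $x$ be in the closed core of $(c,T)$. By (1), $\theta T\Diamond\subset\mathcal A(x)\subset T_x[-2,2]^n$. Hence $|T_x^{-1}(c-x)|_1\le2n\delta/\theta=\frac14$. A second use of (1) gives $\theta T_x\Diamond\subset\mathcal A(c)\subset T[-\Lambda,\Lambda]^n$. Therefore $\mathcal A(x)\subset CT\mathbb B$.

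(3) Let $T_0$ be the frame. Test every vector of the grid $T_0(s\mathbb Z^n\cap Q\mathbb B)$ for membership in $\mathcal A(c)$. From those that pass, form a matrix $T$ with the largest $|\det T|$.

We have $\|T_c^{-1}T_0\|\le2\sqrt nQ$. So, for small $s=s(n,Q)$, there are vectors $u_i\in sT_0\mathbb Z^n$ with $|T_c^{-1}u_i-\frac\theta2e_i|_1\le\frac\theta4$. By (1) they lie in $\mathcal A(c)$, and hence they are among the tested vectors. Thus $|\det T|\ge(\theta/4)^n|\det T_c|\ge\Delta(c)/\Lambda$, and (3.3) applies.

(4) By (2), each such cell satisfies $\|T^{-1}T_0\|,\|T_0^{-1}T\|\le C(n,Q)$. In the norm $|T_0^{-1}\cdot|$, the centres therefore lie in a ball of radius $C(n,Q)$ and are at least $1/C(n,Q)$ apart. ∎

The constant $\Lambda$ in (3) does not depend on $Q$. So the quality of the cells does not deteriorate from one level to the next.

**Lemma 3.4.** *Assume (A1)–(A4). Step 1 terminates at every level. Each live cell satisfies $|A_\varepsilon c|\le M_0$, and its closed core lies in $\frac32\mathbb B$. The number $W_k$ of calls through level $k$ is at most $C(1+N_0+\dots+N_k)$.*

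*Proof.* Inverse strong monotonicity gives
$$|A_\varepsilon(x+u)-A_\varepsilon x|\le1\qquad\text{if }\langle S(x+u)-S(x),u\rangle\le\varepsilon. \tag{3.4}$$
If $c\in2\mathbb B$ and $|u|\le\varepsilon/5$, then
$$\langle S(c+u)-S(c),u\rangle\le|u|^2+|u|^2/\varepsilon+4|u|\le\varepsilon.$$
Hence a cell centred at $c$ has $\|T^{-1}\|\le5\sqrt n\Lambda/\varepsilon$.

If the cell is live, the point in (3.2) satisfies $|y-F(x)|\le600n\Lambda$, so $|A_\varepsilon x|\le M_0-1$. Since $x-c\in\mathcal A(c)$, (3.4) gives $|A_\varepsilon c|\le M_0$. Thus $|c|\le1+M_0\varepsilon$, and the closed core lies in $\frac32\mathbb B$. By induction, all centres lie in $2\mathbb B$. Centres of the same level are at least $\varepsilon/C$ apart, so Step 1 terminates.

We next show that a $C$-frame is known at every new centre $c$. At level $0$, the identity is one. If $c$ lies in a closed live core of the current level, use Lemma 3.3(2). It remains to treat a point $c$ in the closed core of a live cell $(c_0,T_0)$ for $\varepsilon$, when the new parameter is $\varepsilon/2$.

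Let $\{\alpha,\alpha'\}=\{\varepsilon,\varepsilon/2\}$, and indicate the parameter by a subscript. By (2.1) for the $B_j$ and (2.2) for $A$,
$$\langle S_\alpha(x)-S_{\alpha'}(x'),x-x'\rangle\ge-\varepsilon\big(1+|A_\alpha x|^2\big),\qquad x,x'\in3\mathbb B. \tag{3.5}$$
Suppose that $z\in\frac32\mathbb B$, $|A_\alpha z|\le2M_0+2$, and $T$ has columns in $\mathcal A_\alpha(z)$. By (3.4) and (3.5), Lemma 2.4 applies to $(S_\alpha)_{z,T}$, with $\gamma\le C$ and
$$p=\alpha^{-1}T^\top\big(S_{\alpha'}(z+T\xi)-S_\alpha(z)\big).$$
As in Lemma 3.3(1), we obtain
$$C^{-1}T\Diamond\subset\mathcal A_{\alpha'}(x)\qquad\text{for }x\in z+\tfrac14T\Diamond. \tag{3.6}$$

First take $(\alpha,z,T)=(\varepsilon,c_0,T_0)$. This gives $C^{-1}T_0\Diamond\subset\mathcal A_{\varepsilon/2}(c)$.

Next let $(c,T')$ be any cell for $\varepsilon/2$. Since $|A_{\varepsilon/2}c|\le2|A_\varepsilon c|\le2M_0+2$, we may take $(\alpha,z,T)=(\varepsilon/2,c,T')$. This gives $C^{-1}T'\Diamond\subset\mathcal A_\varepsilon(c)\subset CT_0\mathbb B$, and hence $\mathcal A_{\varepsilon/2}(c)\subset CT_0\mathbb B$. So $T_0$ is a $C$-frame at $c$ for $\varepsilon/2$.

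By Lemma 3.3(3), each cell costs at most $C$ calls. By Lemma 3.3(4), there are at most $C$ cells at level $0$, and at most $C(N_{k-1}+N_k)$ at level $k\ge1$. ∎

To count the live cells, we need a monotone map that is bounded independently of $\varepsilon$ and is strongly monotone in the coordinates of every cell.

**Lemma 3.5.** *Let $P^\pm$ be monotone maps with $|P^\pm|\le M$. There is a monotone map $\Theta$, with $|\Theta|\le C(n,M)$ on $3\mathbb B$, such that*
$$\langle\Theta(x+tu)-\Theta(x),tu\rangle\ge C^{-1}\varepsilon t^2\qquad\text{for all }x,\ \ u\notin\mathcal A(x),\ \ 0\le t\le1 .$$

*Proof.* **Construction.** Apply Lemma 2.3 to $P^++P^-$ and add $\frac12(|w|^2-|x|^2)$. The resulting function $h$ is antisymmetric and concave–convex, and
$$\langle S(x),u\rangle+\tfrac12|u|^2\le h(x,x+u)\le\langle x,u\rangle+\tfrac12|u|^2+2M|u|. \tag{3.7}$$
The function $\Phi(x,z)=\sup_w\{\langle w,z\rangle-h(x,w)\}$ is jointly convex. Put $g_x(z)=\Phi(x,z)-\langle x,z\rangle$. By (3.7),
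$$\tfrac12(|z-x|-2M)_+^2\le g_x(z)\le\tfrac12|z-S(x)|^2. \tag{3.8}$$
Define
$$\tilde h(x,w)=\varepsilon\log\int\exp\frac{\langle w,z\rangle-\Phi(x,z)}\varepsilon\,dz .$$
It is convex in $w$, and it is concave in $x$ by Lemma 2.1(3). By (3.8) it is finite, and $|\tilde h|\le C(n,M)$ on $4\mathbb B\times4\mathbb B$, uniformly for $\varepsilon\le1$.

Let $\nu_x$ be the probability measure with density proportional to $e^{-g_x/\varepsilon}$. Its mean $\bar z(x)$ is the gradient of $\tilde h(x,\cdot)$ at $x$. Let $p(x)$ be a subgradient of $-\tilde h(\cdot,x)$ at $x$, and put $\Theta=\bar z+p$. By convexity, $|\Theta|\le C(n,M)$ on $3\mathbb B$. Set
$$E_x(u)=\varepsilon\log\int e^{\langle u,z-\bar z(x)\rangle/\varepsilon}\,d\nu_x(z)\ge0 .$$
Then
$$\tilde h(x,x)+\langle\bar z(x),w-x\rangle+E_x(w-x)=\tilde h(x,w)\le\tilde h(w,w)+\langle p(w),w-x\rangle .$$
Adding the same inequality with $x$ and $w$ exchanged gives
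$$\langle\Theta(w)-\Theta(x),w-x\rangle\ge E_x(w-x)+E_w(x-w). \tag{3.9}$$
Thus $\Theta$ is monotone. It remains to bound $E_x(tu)$ from below.

**A width estimate.** Fix $x$ and $u\notin\mathcal A(x)$. We show that the convex body $V=\{g_x\le\varepsilon\}$ satisfies
$$\omega:=\max_{z,z'\in V}\langle u,z-z'\rangle\ge\varepsilon/8. \tag{3.10}$$
The function $\varphi(v)=h(x,x+v)-\langle S(x),v\rangle$ is convex and nonnegative, and $\varphi(0)=0$. Using (3.7), then concavity, then convexity and antisymmetry, we find
$$\begin{aligned}\langle S(x+u),u\rangle&\le h(x+u,x+2u)\\&\le2h(x,x+2u)-h(x-u,x+2u)\\&\le2h(x,x+2u)+3h(x,x-u).\end{aligned}$$
Hence $\langle S(x+u)-S(x),u\rangle\le2\varphi(2u)+\frac32\varphi(-2u)$, and likewise for $-u$. Since $u\notin\mathcal A(x)$, one of the numbers $\varphi(\pm2u)$ exceeds $\varepsilon/4$.

Choose $v\in[-2u,2u]$ with $\varphi(v)=\varepsilon/4$, and choose $\zeta\in\partial\varphi(v)$. Then $\langle\zeta,v\rangle\ge\varepsilon/4$ and $g_x(S(x)+\zeta)=\varphi^*(\zeta)\le\langle\zeta,v\rangle$. Take $s\in(0,1]$ with $s\langle\zeta,v\rangle=\varepsilon/4$. Since $g_x(S(x))=0$, convexity shows that $S(x)$ and $S(x)+s\zeta$ both lie in $V$. This proves (3.10).

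**Conclusion.** For $a\ge1$, convexity gives $\{g_x\le a\varepsilon\}\subset S(x)+a(V-S(x))$. Therefore $\int e^{-g_x/\varepsilon}\le C\operatorname{vol}V$. So $\nu_x$ dominates $C^{-1}$ times the uniform probability on $V$.

Choose $z_1\in V$ with $|\langle u,z_1-\bar z(x)\rangle|\ge\omega/2$. The set $z_1+\frac14(V-z_1)$ has $\nu_x$-measure at least $C^{-1}$. On it, the variable $Z=t\langle u,z-\bar z(x)\rangle/\varepsilon$ satisfies $|Z|\ge t/32$. Since $Z$ has mean zero,
$$E_x(tu)=\varepsilon\log\Big(1+\int(e^Z-1-Z)\,d\nu_x\Big)\ge C^{-1}\varepsilon t^2 .$$
Together with (3.9), this proves the lemma. ∎

**Proposition 3.6.** *Assume (A1)–(A3). There are measurable functions $m_k\ge0$ such that $N_k\le m_k(y)$ for all $y\in\mathbb B$, and*
$$\int m_k(y)\,dy\le C\qquad\text{for every }k .$$

*Proof.* Fix $\varepsilon=\varepsilon_k$.

**Reduction to bounded maps.** Let $\Omega=\{x\in3\mathbb B:|A_\varepsilon x|\le M_0+2\}$. By Lemma 2.1(1), the restrictions of $P^\pm$ to $\Omega$ extend to monotone maps bounded by $M_0+3$. Fix such extensions, independently of $y$.

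At a live centre $c$, this replacement does not change $\mathcal A(c)$. Indeed, if $u$ belongs to the original set, then $c\pm u\in\Omega$ by (3.4). Conversely, let $u$ belong to the new set, and take the largest $t\le1$ with $[c,c+tu]\subset\Omega$. The old and new maps agree on this segment. So (3.4) shows that $c+tu$ is interior to $\Omega$, which forces $t=1$. The same holds for $-u$.

Thus live cells remain cells, their closed cores lie in $\Omega$, and (3.2) is preserved. From now on we use the bounded maps.

**A family independent of $y$.** Each set $\mathcal A(x)$ now contains a ball of radius $\varepsilon/C$. A greedy choice therefore gives a finite separated sequence of cells $(c_j,T_j)$, centred in $2\mathbb B$, whose cores $U_j$ cover $2\mathbb B$. Let $K_j=K_j^+-K_j^-$ be their skew matrices. By Lemma 3.3(2) and (4), no point belongs to more than $C$ of the $U_j$.

Assign each live cell to an index $j$ such that its point $x$ from (3.2) lies in $U_j$. By the same lemma, each index receives at most $C$ cells. Their matrices satisfy $\|T^{-1}T_j\|\le C$, so $|T_j^\top(y-F(x))|\le C\varepsilon$.

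For skew $K$, both $(I+K)^{-1}$ and $(I+K)^{-1}K$ have norm at most $1$. Hence Lemma 2.4, applied on the cell $(c_j,T_j)$, gives
$$y\in Y_j:=F(c_j)+C\varepsilon T_j^{-\top}(I+K_j)\mathbb B .$$
We may therefore take $m_k=C\sum_j\mathbf 1_{Y_j}$. It remains to prove
$$\sum_j\frac{\varepsilon^n\det(I+K_j)}{|\det T_j|}\le C. \tag{3.11}$$

**The volume estimate.** Take $\Theta$ from Lemma 3.5 and put
$$\mathcal J=\sum_{r,s,t=1}^{n+1}\det\big(r\,D\Theta+s\,DP^++t\,DP^-\big)\ge0 .$$
By Lemma 2.2, $\int_{3\mathbb B}\mathcal J\le C$. At almost every point of $U_j$, define
$$Z^0=\varepsilon^{-1}T_j^\top D\Theta\,T_j,\qquad Z^\pm=\varepsilon^{-1}T_j^\top DP^\pm\,T_j .$$
The matrices $Z^\pm$ are monotone. Since $T_j$ is a $C$-frame throughout $U_j$, Lemma 3.5 shows that the symmetric part of $Z^0$ is at least $aI$, for some $a=a(n)>0$. Put
$$\Pi(r,s,t)=\det\big(aI+\operatorname{skew}(rZ^0+sZ^++tZ^-)\big)>0 .$$

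If $W$ has positive definite symmetric part and $\Sigma$ is symmetric positive semidefinite, then $\det(W+\Sigma)\ge\det W$. Indeed, the derivative of $\log\det(W+t\Sigma)$ is $\operatorname{tr}((W+t\Sigma)^{-1}\Sigma)\ge0$. Consequently,
$$\Pi(r,s,t)\le\det(rZ^0+sZ^++tZ^-)\qquad\text{for }r,s,t\ge1.$$
The polynomial $\Pi$ has degree at most $n$ in each variable. Interpolation on $\{1,\dots,n+1\}^3$ therefore gives
$$\Pi(0,1,-1)\le C\varepsilon^{-n}(\det T_j)^2\,\mathcal J. \tag{3.12}$$

The maps $P^\pm_{c_j,T_j}-K_j^\pm$ are monotone, and they are bounded by $C$ on $\frac12\Diamond$. By Lemma 2.2 and Markov's inequality, $\|Z^+-K_j^+\|+\|Z^--K_j^-\|\le C$ on at least half of $U_j$. At those points, the matrix $W=aI+\operatorname{skew}(Z^+-Z^-)$ satisfies $\|W^{-1}\|\le1/a$ and $\|I+K_j-W\|\le C$. Hence
$$\det(I+K_j)\le C\det W=C\,\Pi(0,1,-1).$$
Integrating (3.12) over these points yields
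$$\frac{\varepsilon^n\det(I+K_j)}{|\det T_j|}\le C\int_{U_j}\mathcal J .$$
The sets $U_j\subset3\mathbb B$ have bounded overlap, so (3.11) follows. ∎

For $\kappa\ge1$, we call a random vector *$\kappa$-spread* if it takes values in $\mathbb B$ and has density at most $\kappa/\operatorname{vol}\mathbb B$.

**Theorem 3.7.** *Let $A,L,B_1,B_2$ be fixed, assume (A1)–(A4), and run Algorithm 3.1.*

1. *For every $y$, all steps are well defined and $\operatorname{dist}(x_k,\Gamma(y))\le r_k$. Every solution lies within $2^{-k/2}$ of a live centre of level $k$.*
2. *If $y$ is $\kappa$-spread, then $\mathbb EN_k\le C\kappa$ and $\mathbb EW_k\le C\kappa(k+1)$.*
3. *If $y$ is $\kappa$-spread and $\tau,\eta\in(0,1)$, then, with probability at least $1-\eta$, the algorithm reaches $r_k\le\tau$ within the number of calls in (1.4).*
4. *For almost every $y\in\mathbb B$, the sequence $(x_k)$ converges to a solution $x^*$, and $|x_k-x^*|\le r_k$ for large $k$. As $\tau\downarrow0$, accuracy $\tau$ is reached after $O\big(\log\frac1\tau\,(\log\log\frac1\tau)^2\big)$ calls, with a constant depending on the instance.*

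*Proof.* (1) For $\lambda>0$, consider the continuous map
$$G_\lambda=A_\lambda+L^*(B_{1,\lambda}-B_{2,\lambda})L .$$
Let $Z_k$ consist of $\Gamma(y)$ and of all points $x\in2\mathbb B$ with $G_\lambda x=y$ for some $\lambda\in(0,\varepsilon_k]$.

Let $x\in Z_k$ lie in the core of a cell of level $k$. Then $y=a+L^*(b_1-b_2)$, where $a=A_\lambda x$ and $b_j=B_{j,\lambda}Lx$ for some $\lambda\in[0,\varepsilon_k]$. Here $|b_j|\le1$, and so $|a|\le3$. By (2.1) and (2.2), Lemma 2.4 applies with $\gamma=3$ to the value $a+L^*b_1$ and the map $P^+$, in the coordinates of the cell. It applies in the same way to $L^*b_2$ and $P^-$. Subtraction gives $y\in Y(c,T)$, so the cell is live.

Since $Z_k\subset Z_{k-1}\subset2\mathbb B$, induction shows that the live cores of level $k$ cover $Z_k$. This proves the last assertion of (1).

The same use of Lemma 2.4 shows that $G_{\varepsilon_k}x\in Y(c,T)$ for every $x$ in the core of any cell of level $k$. No bound on $a$ is needed here, because the two parameters in (2.2) coincide.

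Let $U$ be a cluster. A point of $\partial U$ lies in a closed live core but in no live core. By Step 1, it lies in a dead core. For a dead cell,
$$\langle P_{Y(c,T)}y-y,\,z-y\rangle>0\qquad\text{for all }z\in Y(c,T).$$
Hence $\langle\Psi,G_{\varepsilon_k}-y\rangle>0$ on $\partial U$, and $d(U)$ is defined. Since $\partial U\cap Z_k=\emptyset$, homotopy invariance gives
$$d(U)=\deg(G_\lambda,U,y)\qquad\text{for }0<\lambda\le\varepsilon_k. \tag{3.13}$$

For $|x|=2$ we have $\langle G_{\varepsilon_k}x-y,x\rangle\ge2/\varepsilon_k-6>0$. So the degree on $\operatorname{int}2\mathbb B$ is $1$, and $\sum_Ud(U)=1$. Thus Step 3 is well defined.

If $d(U)\ne0$, then (3.13) gives points $x_\lambda\in U$ with $G_\lambda x_\lambda=y$. The three Yosida values at these points are bounded. By closedness of the graphs, every limit point of $x_\lambda$ as $\lambda\downarrow0$ belongs to $\Gamma(y)$. Such a point lies in $U$, because $\partial U$ contains no solution. Finally, $\operatorname{diam}U\le2\delta\sqrt{\varepsilon_k}\,N_k\le r_k$.

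(2) This follows from Proposition 3.6 and Lemma 3.4.

(3) By (2) and Markov's inequality, with probability at least $1-\eta$ we have both $N_k\le2C\kappa/\eta$ and $W_k\le2C\kappa(k+1)/\eta$. Choose the least $k$ with $2^{-k/2}\cdot2C\kappa/\eta\le\tau$.

(4) By Proposition 3.6, $\sum_{k\ge2}m_k(y)/(k\log^2k)<\infty$ for almost every $y$. For such $y$, both $N_k$ and $W_k$ are $O(k\log^2k)$. So $r_k\to0$, and the bound on the number of calls follows.

By (1), the number of solutions is at most $\liminf m_k(y)$. This is finite almost everywhere by Fatou's lemma. Fix $y$ with both properties. For large $k$, distinct solutions $z$ lie in distinct clusters $U_k(z)$, and every other cluster has degree zero.

Choose small disjoint open balls $O(z)$ about the solutions. As $\lambda\downarrow0$, the zeros of $G_\lambda-y$ in $2\mathbb B$ accumulate only at solutions. So, for each large $k$, (3.13) and excision give
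$$d(U_k(z))=\deg(G_\lambda,O(z),y)\qquad\text{for all sufficiently small }\lambda.$$
Thus $d(U_k(z))$ is eventually independent of $k$. The nearest point rule in Step 3 then keeps $x_k$ in $U_k(x^*)$ for one fixed solution $x^*$. ∎

## 4. Applications

### 4.1. Split null point problem for differences

We return to (1.2). A triple $(x,z_1,z_2)$ is a *$\tau$-solution* if each of
$$|J_1^{B_1}z_1-x|,\quad|J_1^{A_1}(z_1+y)-x|,\quad|J_1^{B_2}z_2-Lx|,\quad|J_1^{A_2}(z_2+v)-Lx|$$
is at most $\tau$. A point $x$ solves (1.2) exactly when it is part of a $0$-solution.

**Theorem 4.1.** *Let $A_1,B_1$ be fixed maximal monotone operators on $\mathbb R^n$, with $\operatorname{dom}A_1\subset\mathbb B$, $\operatorname{dom}B_1=\mathbb R^n$ and $B_1(3\mathbb B)\subset\mathbb B$. Let $y$ be $\kappa$-spread. The maximal monotone operators $A_2,B_2$ on $\mathbb R^m$, the vector $v$, and the linear map $L$ with $\|L\|\le1$ may depend on $y$. Suppose that (1.2) has a solution $x^*$ for which some $b\in B_2Lx^*$ satisfies $|b|\le1$ and $v+b\in A_2Lx^*$. Then, for $\tau\in(0,1)$, a $\tau$-solution can be found with at most $C\kappa m^2\log(2/\tau)$ resolvent evaluations in expectation.*

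*Proof.* Run Algorithm 3.1 on the first inclusion until $2^{-k/2}\le r:=\tau^2/20$. Some live centre $c$ then satisfies $|c-x^*|\le r$. There is a $0$-solution $(x^*,z_1^*,z_2^*)$ with $|z_i^*|\le2$.

Let $J$ be $J_1^{B_1}$ or $J_1^{A_1}(\cdot+y)$. Suppose that $|z|\le3$ and that $d=Jz-c$ has norm greater than $\tau$. Since $Jz_1^*=x^*$, firm nonexpansiveness gives
$$\langle d,z-z_1^*\rangle\ge(|d|-r)^2-5r\ge\tfrac12|d|^2 .$$
So $d$ separates $z$ from the ball of radius $\tau/2$ about $z_1^*$. The ellipsoid method on $3\mathbb B$ therefore finds $z_1$ satisfying the first two conditions in $O(n^2\log(2/\tau))$ steps. The same argument with $Lc$ finds $z_2$ in $O(m^2\log(2/\tau))$ steps.

Run these searches, with these step limits, at every live centre. At least one centre succeeds, and Theorem 3.7(2) bounds the expected cost. ∎

### 4.2. Global minimization of differences of convex functions

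Let $X\subset\mathbb B$ be nonempty, closed and convex, and let $f,g:H\to\mathbb R$ be continuous convex functions. Consider
$$\min_{x\in X}\ f(Lx)-g(Lx)-\langle y,x\rangle. \tag{4.1}$$

**Theorem 4.2.** *Suppose that $\|L\|\le1$, that the subgradients of $f$ and $g$ on $L(3\mathbb B)$ have norm at most $1$, and that $y$ is $\kappa$-spread. For $\tau\in(0,1)$, one can always find a feasible point whose value is within $\tau$ of the global minimum of (4.1). The expected number of projections onto $X$, function values and subgradients used is at most $C\kappa\log(2/\tau)$.*

*Proof.* Let $x^*$ be a global minimizer and let $b\in\partial g(Lx^*)$. Then $x^*$ minimizes the convex function $f\circ L-\langle L^*b+y,\cdot\rangle$ on $X$. Hence it solves (1.3) with $A=N_X$, $B_1=\partial f$ and $B_2=\partial g$.

Run Algorithm 3.1 with forward calls until $2^{-k/2}\le\tau/3$. Return the best of the points $P_Xc$, where $c$ ranges over the live centres. One of these points is within $\tau/3$ of $x^*$, and the objective is $3$-Lipschitz on $X$. Theorem 3.7(2) bounds the cost. ∎

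For a fixed $y$, the worst-case cost is at least of order $\tau^{-n/2}$. Indeed, a smooth dent of depth $2\tau$ and bounded curvature can be hidden in any of that many disjoint balls.

## 5. Lower bounds

The dependence on $\tau$ in (1.4) cannot be improved for forward calls, and can be improved by at most a factor $\log\log(1/\tau)$ for resolvent calls.

**Proposition 5.1.** *Let $n=1$, and let $\tau$ be small. Consider any algorithm, possibly randomized, that finds a point within $\tau$ of $\Gamma(y)$ using at most $q$ calls with probability at least $\frac12$, whenever (A1)–(A3) hold and $y$ is $18$-spread. With forward calls, $q\ge C^{-1}\log(1/\tau)$. With resolvent calls, $q\ge C^{-1}\log(1/\tau)/\log\log(1/\tau)$.*

*Proof.* Take $H=\mathbb R$, $L=I$ and $A=N_{[-1,1]}$. By averaging, it suffices to exhibit hard random instances.

For forward calls, let $B_1=\partial|\cdot-a|$ and $B_2=0$, and let $y$ be uniform on $(-1,1)$. Choose $a$ uniformly from $\lfloor1/(3\tau)\rfloor$ points of $(-1,1)$ that are $3\tau$ apart. The only solution is $a$. A selection of $B_1$ with values $\pm1$ reveals one bit per call. So the success probability is at most $2^q/\lfloor1/(3\tau)\rfloor$.

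For resolvent calls, let $k$ be large and $M=k^6$. For $1\le i\le k$, give each interval $I$ of the grid $M^{-i}\mathbb Z$ an independent uniform coefficient $\sigma_I\in[-1,1]$. Write $I_i(x)$ for the interval of level $i$ containing $x$, and put
$$f(x)=\frac1{2k}\sum_{i=1}^k\sigma_{I_i(x)}\operatorname{dist}(x,M^{-i}\mathbb Z).$$
This function is $\frac12$-Lipschitz. Take $B_1=3I$, $B_2=I+f$, and $y$ uniform on $[0,1]$. After division by $9$, the hypotheses hold. The unique solution satisfies $2x^*-f(x^*)=y$.

Write $I_i=I_i(x^*)$. The interval $I_{i+1}$ is determined by $y$ and the coefficients of level at most $i$, since the deeper terms vanish on $M^{-i-1}\mathbb Z$. Let $\mathcal F_i$ be generated by these data, the random choices of the algorithm, and all $\sigma_I$ with $I\not\subset I_{i+1}$. We claim that every $\mathcal F_{i-1}$-measurable $t$ satisfies
$$\mathbb P\big(|x^*-t|\le2M^{-i-1}\big)\le CkM^{-1/2}. \tag{5.1}$$

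Given $f$, the density of $x^*$ is at most $\frac52$. So $x^*$ is within $2M^{-i-1/2}$ of $M^{-i}\mathbb Z$ with probability at most $CM^{-1/2}$. Otherwise, the event in (5.1) implies
$$t\in I_i,\qquad\operatorname{dist}(t,M^{-i}\mathbb Z)\ge M^{-i-1/2},\qquad|2t-f(t)-y|\le5M^{-i-1}.$$
The levels beyond $i$ contribute at most $M^{-i-1}$ to $f(t)$. Hence $\sigma_{I_i}$ lies in an $\mathcal F_{i-1}$-measurable interval of length $24kM^{-1/2}$. This coefficient is uniform given $\mathcal F_{i-1}$, so (5.1) follows.

A resolvent call to $B_2$ returns the solution $w$ of $w+sf(w)=z$, for chosen $z$ and $s\in(0,1)$. Suppose that the $i$th query is $\mathcal F_{i-1}$-measurable. The event $w\in I_{i+1}$ belongs to $\mathcal F_i$, and it implies the event in (5.1) with $t=(z+sy)/(1+2s)$. On its complement, $w$ is determined by $\mathcal F_i$.

By induction, outside an event of probability at most $Ck^2M^{-1/2}$, the output after $k-1$ calls agrees with an $\mathcal F_{k-1}$-measurable variable. A final use of (5.1) shows that accuracy $k^{-6(k+1)}$ is attained with probability at most $C/k$. Take the largest $k$ with $k^{-6(k+1)}\ge\tau$. ∎

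## 6. Concluding remarks

In fixed dimension and under (A1)–(A4), a random right-hand side makes the cost of solving (1.3) logarithmic in the accuracy, however irregular the monotone operators are. Theorem 4.1 gives the corresponding answer, in terms of residuals, to the question raised in [21].

These results count operator evaluations and not arithmetic operations. Our constants grow very rapidly with $n$, and we make no claim of practical efficiency. The unknown $x$ is finite-dimensional, although $H$ need not be. It remains open whether resolvent calls can save the factor $\log\log(1/\tau)$, and whether the product of $\kappa/\eta$ and $\log(1/\tau)$ in (1.4) is necessary.
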